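# The sharp price of blindness in denoising diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind denoising diffusion model (BDDM) generates samples with a denoiser that is never told the noise level. For data of intrinsic dimension $\mathsf k$ in $\mathbb R^d$, Kadkhodaie, Pooladian, Chewi and Simoncelli bounded the resulting Kullback–Leibler error by $\mathsf k^3/d+\mathsf k^5/d^2$, times a factor that grows with the length of the run. We improve this to $\mathsf k^2/d$, with no dependence on the length of the run and under a weaker dimension assumption. We also prove a matching lower bound for the output of the perfectly trained sampler, which determines the worst-case error up to constants for $\log d\lesssim\mathsf k\le\sqrt d$. The upper bound rests on an identity between mutual information and mean squared error under Student noise, which compares the blind and non-blind risks directly.

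## 1 Introduction

A denoising diffusion model turns noise into data by repeated calls to a denoiser, which normally receives the current noise level as an input (Ho et al., 2020; Song et al., 2021). Experiments show that this input can often be dropped (Kadkhodaie and Simoncelli, 2021; Sun et al., 2025). The resulting *blind* sampler follows

$$
dY_t=(\widehat f(Y_t)-Y_t)\,dt+\sqrt{2a_t}\,dB_t,\qquad Y_0\sim\mathcal N(0,\sigma_0^2I),\tag{1}
$$

where the single map $\widehat f:\mathbb R^d\to\mathbb R^d$ serves at every noise level.

Kadkhodaie et al. (2026) showed that (1) tracks an implicit noise schedule $(\sigma_t)$ when the data have small intrinsic dimension $\mathsf k$. Their main result, Theorem 3.6, compares the law $\widehat p_T$ of $Y_T$ with the noisy data law $p_{\sigma_T}$:

$$
\mathrm{KL}(p_{\sigma_T}\|\widehat p_T)\lesssim\frac{\mathsf m_2^2}{\sigma_0^2}+\varepsilon_{\rm BD}^2+\Big(\frac{\mathsf k^3}{d}+\frac{\mathsf k^5}{d^2}\Big)\int_0^T\frac{\sigma_t^2}{a_t}\,dt.\tag{2}
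$$

The first two terms come from initialization and training. The third is the price of blindness, and it remains even when training is perfect.

The proof of (2) multiplies the error in estimating the noise level by the sensitivity of the denoiser to that level. Shen (2026) proved that the first factor, $d^{-1}+\mathsf k^2d^{-2}$, is minimax optimal up to logarithms, and noted that this gives no lower bound for sampling. Thus better noise estimation cannot substantially improve (2), and the true size of the sampling error was left undetermined.

### Contributions

We determine the worst-case price of blindness for (1).

- **Upper bound.** For the standard schedules $a_t=\mathsf a\sigma_t^2$, the last term of (2) has order $(\mathsf k^3/d+\mathsf k^5/d^2)\log(\sigma_0/\sigma_T)$. We replace it by $\mathsf k^2/d$ (Theorem 3.2). For data in an affine subspace, the dependence on the dimension of the subspace is linear (Proposition 3.6).
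- **Lower bound.** For every $\mathsf k\gtrsim\log d$, there is a data distribution on which the perfectly trained, continuous-time sampler has error $\gtrsim\min\{1,\mathsf k^2/d\}$ (Theorem 3.7). This is a bound on the law of the output itself.
- **Sampling guarantee.** A discretized sampler reaches accuracy $\varepsilon$ once $d\gtrsim\mathsf k^2/\varepsilon^2$ (Corollary 3.8). The earlier requirement was $d\gtrsim\mathsf k^3/\varepsilon^2$ times a logarithm.

#### Notation

The data law is $p_X$, with support $\mathcal X$ and second moment $\mathsf m_2^2$. Let $p_\sigma=p_X*\mathcal N(0,\sigma^2I)$. We often use the precision $\lambda=\sigma^{-2}$. For $Y=X+\lambda^{-1/2}Z$, with $X\sim p_X$ and $Z\sim\mathcal N(0,I)$ independent, set

$$
q_\lambda=\mathsf{Law}(Y),\quad f_\lambda(y)=\mathbb E[X\mid Y=y],\quad \mathsf{mmse}(\lambda)=\mathbb E\|X-f_\lambda(Y)\|^2,\quad \mathsf I(\lambda)=\mathsf I(X;Y).
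$$

The Hellinger distance is $\mathsf{Hel}(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$, so that $\mathsf{Hel}^2\le\mathrm{KL}$. Constants $c,C$, and those hidden in $\lesssim$, depend at most on the parameter $\beta$ in (A1) below.

## 2 Preliminaries on blind denoisers

### 2.1 Training

Let $\Pi_0$ be a probability density on $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. A blind denoiser is trained to minimize $\mathbb E\|X-f(X+\sigma Z)\|^2$, where $\sigma\sim\Pi_0$ is independent of $(X,Z)$. With $\Lambda=\sigma^{-2}$ and $Y=X+\sigma Z$, the population minimizer is

$$
f^\star(y)=\mathbb E[X\mid Y=y]=\mathbb E[f_\Lambda(y)\mid Y=y].
$$

We take the trained denoiser $\widehat f$ to be locally Lipschitz with at most linear growth, so that (1) is well posed.

### 2.2 Sampling

Given a continuous function $a_t>0$, define $\sigma_t$ by $\frac12\partial_t\sigma_t^2=a_t-\sigma_t^2$, and put $\lambda_t=\sigma_t^{-2}$. We assume that $a_t<\sigma_t^2$ on $[0,T]$, so that the noise level decreases, and that $[\sigma_T,\sigma_0]\subseteq[\sigma_{\min},\sigma_{\max}]$. We use three known facts.

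1. *The ideal process* (Kadkhodaie et al., 2026, Proposition 3.2). The solution of $dX_t=(f_{\lambda_t}(X_t)-X_t)\,dt+\sqrt{2a_t}\,dB_t$ with $X_0\sim p_{\sigma_0}$ satisfies $X_t\sim p_{\sigma_t}$.
2. *Girsanov's bound* (see Chen et al., 2023). Consider two well-posed SDEs with noise $\sqrt{2a_t}\,dB_t$ whose non-anticipating drifts differ by $\delta_t$. The KL divergence between their laws is at most that between their initial laws plus $\mathbb E\int\|\delta_t\|^2/(4a_t)\,dt$, with the expectation under the first SDE.
3. *The I-MMSE relation* (Guo et al., 2005). If $\mathsf m_2<\infty$, then $\mathsf I(\lambda)=\frac12\int_0^\lambda\mathsf{mmse}$, and $\mathsf{mmse}$ is non-increasing.

By convexity, $\mathrm{KL}(p_{\sigma_0}\|\widehat p_0)\le\mathsf m_2^2/(2\sigma_0^2)$. The first two facts therefore give

$$
\mathrm{KL}(p_{\sigma_T}\|\widehat p_T)\le\frac{\mathsf m_2^2}{2\sigma_0^2}+\int_0^T\frac{\|\widehat f-f_{\lambda_t}\|^2_{L^2(p_{\sigma_t})}}{4a_t}\,dt.\tag{3}
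$$

### 2.3 Related work

Our setting and the reduction (3) come from Kadkhodaie et al. (2026). To our knowledge, (2) is the best earlier guarantee for (1). Other accounts of why noise conditioning can be dropped are given by Sun et al. (2025), Sahraee-Ardakan et al. (2026), Helbling et al. (2026) and Chávez (2026). They rely on the noise level being identifiable from one sample.

The closest precedent for our lower bound is the construction of Shen (2026): a variance mixture of Gaussians, replaced by a random point cloud in the manner of Goldfeld et al. (2020). We use both ingredients. Here the mixture is confined to about $\mathsf k^2$ coordinates, and the main task is to follow the sampler up to its final time.

Other time-independent dynamics can sample exactly in continuous time, for example Poisson flows (Xu et al., 2022) and $h$-transforms with a random horizon (Christensen et al., 2025). Our lower bound concerns (1) and does not apply to them.

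Identities of de Bruijn type for non-Gaussian noise appear in Park et al. (2012) and Johnson (2013). Proposition 3.3 belongs to this tradition. The symmetry between a signal and a posterior draw, which we use throughout, is known as the Nishimori identity (Nishimori, 2001).

## 3 Theoretical contributions

We state the results and explain their mechanisms here. Complete proofs are in the appendices.

### 3.1 Error bound without discretization

**Definition 3.1** (Intrinsic dimension). Let $N$ be the least number of closed balls of radius $r=\sigma_{\min}/\sqrt d$ that cover $\mathcal X$. We set $\mathsf k=1+\log N$.

Kadkhodaie et al. (2026) take $[\sigma_{\min},\sigma_{\max}]=[\sigma_T,\sigma_0]$ and cover at the finer scale $\sigma_T^2/(\sigma_0\sqrt d)$, so our $\mathsf k$ is at most theirs. We make three assumptions.

- **(A1)** The function $\log(\sigma^3\Pi_0(\sigma))$ is $\beta$-Lipschitz in $\log\sigma$ on $[\sigma_{\min},\sigma_{\max}]$.
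- **(A2)** $d\ge C\mathsf k$ for a sufficiently large $C=C(\beta)$.
- **(A3)** $\int_0^Ta_t^{-1}\|\widehat f-f^\star\|^2_{L^2(p_{\sigma_t})}\,dt\le\varepsilon_{\rm BD}^2$.

The power laws $\Pi_0\propto\sigma^{\alpha-3}$ used for (2) satisfy (A1) with $\beta=|\alpha|$. Assumption (A2) drops the earlier requirement $d\gtrsim\log(\sigma_0/\sigma_T)$, and (A3) is unchanged.

**Theorem 3.2.** *Under (A1)–(A3),*

$$
\mathrm{KL}(p_{\sigma_T}\|\widehat p_T)\le\frac{\mathsf m_2^2}{2\sigma_0^2}+\frac{\varepsilon_{\rm BD}^2}{2}+C\,\mathsf S\,\frac{\mathsf k^2}{d},
\qquad\text{where }\ \mathsf S=\sup_{t\le T}\frac{\sigma_t^4}{a_t(\sigma_t^2-a_t)}.
$$

For $a_t=\mathsf a\sigma_t^2$ we have $\mathsf S=1/(\mathsf a(1-\mathsf a))$, while the integral in (2) equals $\mathsf S\log(\sigma_0/\sigma_T)$. We thus gain a factor of at least $\mathsf k\log(\sigma_0/\sigma_T)$.

More generally, suppose that $a_t$ is non-increasing and $a_t\le(1-\eta)\sigma_t^2$. Then $e^{2t}\sigma_t^2/a_t$ is non-decreasing, which gives $\mathsf S\le\eta^{-1}(\sigma_T^2/a_T+2\int_0^T\sigma_t^2a_t^{-1}dt)$. Our argument averages over noise levels, so it need not improve (2) for a schedule that nearly stalls at one level.

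### 3.2 Interpretation as a comparison of Bayes risks

After a change of variables in (3), the quantity to control is $\mathsf B(f^\star)$, where

$$
\mathsf B(g)=\int_{\sigma_{\max}^{-2}}^{\sigma_{\min}^{-2}}\|g-f_\lambda\|^2_{L^2(q_\lambda)}\,d\lambda.
$$

We first find one blind denoiser for which $\mathsf B$ is small. Put $b=\sigma_{\min}^2$ and consider the *auxiliary model* $Y=X+\Lambda^{-1/2}Z$, where $\Lambda$ is independent of $(X,Z)$ with density $\frac b2e^{-b\lambda/2}$ on $(0,\infty)$. The noise then has a Student distribution. In this model, define

$$
f^\sharp(Y)=\mathbb E[X\mid Y],\qquad \mathsf R_{\rm blind}=\mathbb E\|X-f^\sharp(Y)\|^2,\qquad \mathsf R_{\rm known}=\mathbb E\,\mathsf{mmse}(\Lambda).
$$

By orthogonality, the difference of the two risks is $\mathbb E\|f^\sharp(Y)-f_\Lambda(Y)\|^2$. The density of $\Lambda$ is at least $b/(2\sqrt e)$ on $(0,1/b]$, so

$$
\mathsf B(f^\sharp)\le\frac{2\sqrt e}{b}\,(\mathsf R_{\rm blind}-\mathsf R_{\rm known}).\tag{4}
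$$

Both risks can be expressed through mutual information.

**Proposition 3.3.** *Let $p_X$ have bounded support. In the auxiliary model, let $X'$ be a conditionally independent copy of $X$ given $Y$. Put $A=X-Y$, $A'=X'-Y$, $\rho=b+\|A\|^2$ and $\rho'=b+\|A'\|^2$. Then*

$$
\mathsf R_{\rm known}=b\,\mathsf I(X;Y\mid\Lambda),\qquad
\mathsf R_{\rm blind}=\frac{d}{d+2}\,b\,\mathsf I(X;Y)+\frac12\,\mathbb E\Big[\langle A,A'\rangle\frac{(\rho-\rho')^2}{\rho\rho'}\Big].
$$

Since $X$ and $\Lambda$ are independent, $\mathsf I(X;Y)\le\mathsf I(X;Y\mid\Lambda)$. The information terms can therefore be discarded:

$$
\mathsf R_{\rm blind}-\mathsf R_{\rm known}\le\tfrac12\,\mathbb E\,\Xi,\qquad \Xi=\|A\|\,\|A'\|\,\frac{(\rho-\rho')^2}{\rho\rho'}.\tag{5}
$$

Typically $\Xi\approx4(\|A\|-\|A'\|)^2$. So blindness is costly only if two plausible clean signals lie at different distances from the observation. The noise has cosine $O(\sqrt{\mathsf k/d})$ with every chord from $X$ to a center of the cover, so these distances differ by about $\sqrt{\mathsf k/d}\,\|X-X'\|$ at most. Since $\mathbb E\|X-X'\|^2=2\mathsf R_{\rm blind}$, this leads to a multiplicative comparison.

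**Theorem 3.4.** *Under (A2), we have $\mathsf R_{\rm known}\le b\mathsf k$ and*

$$
\mathsf R_{\rm blind}\le\Big(1+\frac{C\mathsf k}{d}\Big)\mathsf R_{\rm known}+\frac{Cb}{d}.
$$

*In particular, $\mathsf B(f^\sharp)\lesssim\mathsf k^2/d$.*

The auxiliary prior is only a tool of the proof. The next lemma returns to the prior used in training.

**Lemma 3.5.** *Under (A1)–(A2), every measurable $g:\mathbb R^d\to\mathbb R^d$ satisfies $\mathsf B(f^\star)\lesssim\mathsf B(g)+1/d$.*

Linear structure makes the right side of (5) smaller still.

**Proposition 3.6.** *Assume (A1)–(A3). Suppose that $\mathcal X$ has diameter at most $R$ and lies in an affine subspace of dimension $m$, with $1\le m\le d/2$. Then Theorem 3.2 holds with $m\log(2+R/\sigma_{\min})$ in place of $\mathsf k^2$.*

### 3.3 A matching lower bound

The following result uses the schedule and prior recommended by Kadkhodaie et al. (2026).

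**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$ and $k\ge C\log d$. Take $\sigma_T=1$, $\sigma_0=d$, $a_t=\frac12\sigma_t^2$, and $\Pi_0\propto\sigma^{-3}$ on $[\sigma_T,\sigma_0]$. There is a law $p_X$ on at most $e^{k-1}$ points, with $\mathsf m_2^2\le C\sqrt d$, for which the sampler (1) with $\widehat f=f^\star$ satisfies*

$$
\mathrm{KL}(p_{\sigma_T}\|\widehat p_T)\ge\mathsf{Hel}^2(p_{\sigma_T},\widehat p_T)\ge c\min\Big\{1,\frac{k^2}{d}\Big\}.
$$

In this example $\mathsf k\le k$, $\varepsilon_{\rm BD}=0$ and $\mathsf S=4$, and the initialization term is $O(d^{-3/2})$. Hence Theorem 3.2 is sharp up to a constant for $C\log d\le k\le\sqrt d$. Also, although $d\gg\mathsf k$ suffices to estimate the noise level consistently, the sampler needs $d\gg\mathsf k^2$ in the worst case for its KL error to vanish.

The example mixes an atom with a faint Gaussian cloud in $m\asymp k^2$ coordinates. The cloud has variance of order $1/k$ per coordinate, so after smoothing it can be imitated by $e^{O(k)}$ points. To decide between atom and cloud, the blind denoiser reads the noise level from the other coordinates, with relative error $d^{-1/2}$. This error shifts the log-odds by about $k/\sqrt d$. The sampler then correlates two blocks of coordinates that are independent under the target.

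### 3.4 End-to-end sampling guarantees

Take $a_t=\frac12\sigma_t^2$ and a step size $h\le1$. Since our bounds are averaged over noise levels, we shift the time grid at random. Draw $\omega$ uniformly from $[0,h)$, and use the grid consisting of $0$, $T$, and the points $\omega+jh<T$ for $j\ge0$. A step of length $\delta$ from time $t$ is the exponential Euler update

$$
Y_{t+\delta}=e^{-\delta}Y_t+(1-e^{-\delta})\widehat f(Y_t)+\sigma_t\sqrt{e^{-\delta}(1-e^{-\delta})}\;Z_t,
$$

with a fresh standard Gaussian $Z_t$. In the first step only, replace $\widehat f$ by $0$. Let $p_{\sf alg}$ be the law of $Y_T$. Let $\mathsf D_{\rm BL}$ be the distance defined by $1$-Lipschitz test functions with values in $[-1,1]$.

**Corollary 3.8.** *Under (A1)–(A3),*

$$
\mathrm{KL}(p_{\sigma_T}\|p_{\sf alg})\lesssim\frac{\mathsf m_2^2}{\sigma_0^2}+\varepsilon_{\rm BD}^2+\frac{\mathsf k^2}{d}+\mathsf kh.
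$$

*For $\varepsilon\in(0,1)$, take $\sigma_0=(1+\mathsf m_2)/\varepsilon$, $\sigma_T=\varepsilon/\sqrt d$ and $h=\varepsilon^2/\mathsf k$. If $d\ge\mathsf k^2/\varepsilon^2$, then $\mathsf D_{\rm BL}(p_X,p_{\sf alg})\lesssim\varepsilon+\varepsilon_{\rm BD}$, and the number of steps is $O(\mathsf k\varepsilon^{-2}\log(\sigma_0/\sigma_T))$.*

The term $\mathsf kh$ comes from the I-MMSE approach to discretization developed for noise-conditioned models (Reeves and Pfister, 2025; Aghapour and Bayraktar, 2026; see also Wainwright, 2026). What is new here is the requirement on $d$.

## 4 Conclusion

Under the standard schedules, withholding the noise level costs $O(\mathsf k^2/d)$ in KL divergence, however many noise scales the sampler crosses. This rate is attained for $\log d\lesssim\mathsf k\le\sqrt d$. Our lower bound does not cover smaller $\mathsf k$ or the bounded Lipschitz metric. We also leave open whether the linear rate of Proposition 3.6 extends to curved manifolds.

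## A Proofs for Sections 3.1 and 3.2

Fix centers $\bar x_1,\dots,\bar x_N$ of an $r$-cover of $\mathcal X$, and recall that $r^2=b/d$. Let $e_i(x)$ be the unit vector in the direction $\bar x_i-x$, or a fixed unit vector if $\bar x_i=x$.

For a given prior on $\Lambda=\sigma^{-2}$, let $Y=X+\sigma Z$. Let $(X',\sigma',Z')$ be a conditionally independent copy of $(X,\sigma,Z)$ given $Y$. The two triples are exchangeable, and $Y=X'+\sigma'Z'$. Put

$$
A=X-Y=-\sigma Z,\qquad \mu=\max_{i\le N}\frac{|\langle Z,e_i(X)\rangle|}{\|Z\|},\qquad \chi=\frac1{1-\mu}.
$$

Primes denote the same quantities for the second triple. Finally, put

$$
D=\|X-X'\|,\qquad H=\|A\|+\|A'\|,\qquad \bar\mu=\max\{\mu,\mu'\},\qquad\bar\chi=\max\{\chi,\chi'\}.
$$

Three elementary lemmas about these quantities are proved in Appendix D.

### A.1 Proof of Proposition 3.3

The I-MMSE relation and an integration by parts give

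$$
\mathsf R_{\rm known}=\int_0^\infty be^{-b\lambda/2}\,\mathsf I'(\lambda)\,d\lambda=b\,\mathbb E\,\mathsf I(\Lambda)=b\,\mathsf I(X;Y\mid\Lambda).
$$

For the second identity, write $A=x-y$ and $\rho=b+\|A\|^2$. Integrating out $\Lambda$, the density of $Y$ given $X=x$ is $K(x,y)=c_{b,d}\,\rho^{-(d+2)/2}$. Direct differentiation yields

$$
\nabla_y\log K=(d+2)\frac A\rho,\qquad \operatorname{div}_y(K\rho A)=-d\,b\,K.
$$

Let $\iota(x,y)=\log K(x,y)-\log\int K(x',y)\,dp_X(x')$, so that $\mathsf I(X;Y)=\mathbb E\,\iota(X,Y)$. Then

$$
\nabla_y\iota=(d+2)\Big(\frac A\rho-\mathbb E\Big[\frac{A'}{\rho'}\Bigm|Y=y\Big]\Big).
$$

Multiply the divergence identity by $\iota$ and integrate by parts over a large ball centered at $x$. The integral of $\|K\rho A\|$ over the boundary sphere stays bounded. Since $\mathcal X$ is bounded, $\iota\to0$ as $\|y\|\to\infty$. The boundary term therefore vanishes in the limit, and averaging over $x$ gives

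$$
d\,b\,\mathsf I(X;Y)=(d+2)\,\mathbb E\Big\langle\rho A,\ \frac A\rho-\frac{A'}{\rho'}\Big\rangle.
$$

The integrand is $O(1+\|A\|)$, with a constant depending on $b$ and $\mathcal X$. It is integrable because $\mathbb E\Lambda^{-1/2}=\sqrt{\pi b/2}$. By exchangeability, the last expectation is half the expectation of

$$
\Big\langle\rho A-\rho'A',\ \frac A\rho-\frac{A'}{\rho'}\Big\rangle=\|A-A'\|^2-\langle A,A'\rangle\frac{(\rho-\rho')^2}{\rho\rho'}.
$$

Since $\mathbb E\|A-A'\|^2=2\mathsf R_{\rm blind}$, the identity follows. ∎

### A.2 Proof of Theorem 3.4

*The risk with known noise.* Let $J$ be the index of the first covering ball that contains $X$. At precision $\lambda$, we have $\mathsf I(X;Y)=\mathsf I(J;Y)+\mathsf I(X;Y\mid J)$. The first term is at most $\log N$. The second is at most $\mathbb E\,\mathrm{KL}(\mathcal N(X,\lambda^{-1}I)\|\mathcal N(\bar x_J,\lambda^{-1}I))$. Hence

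$$
\mathsf I(\lambda)\le\log N+\lambda r^2/2.\tag{6}
$$

As $\mathbb E\Lambda=2/b$, Proposition 3.3 gives $\mathsf R_{\rm known}\le b(\log N+1/d)\le b\mathsf k$.

*A pointwise bound on $\Xi$.* Suppose that $\|A\|\ge\|A'\|$; the other case is symmetric. Then $H\|A\|/\rho\le2$. Lemma D.1(iii) and $r^2\le b$ give $H\|A'\|/\rho'\le3\bar\chi$. Since $\rho-\rho'=H(\|A\|-\|A'\|)$, Lemma D.1(i) yields

$$
\Xi\le6\bar\chi\,(\bar\mu D+2r)^2.
$$

Put $s=16\mathsf k/d$, which is at most $1/4$ by (A2). On $\{\bar\mu^2\le s\}$ we have $\bar\chi\le2$. Together with Lemma D.2, this also shows that $\mathbb E\bar\chi\lesssim1$. By exchangeability,

$$
\mathbb E\,\Xi\lesssim r^2+s\,\mathsf R_{\rm blind}+\mathbb E\big[\chi\mu^2D^2\,\mathbf 1\{\mu\ge\mu',\ \mu^2>s\}\big].\tag{7}
$$

*The exceptional event.* On $\{\mu\ge\mu'\}$, Lemma D.1(ii) implies that $D\le2\mu H$ or $D^2\le4rH$. By Lemma D.1(iii), either

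$$
D\le4\chi(\mu\|A\|+r)\qquad\text{or}\qquad D^2\le8\chi r(\|A\|+r).
$$

In the first case, $D\le8\chi r$ if $\mu\|A\|\le r$, and $D+r\le9\chi\mu\|A\|$ otherwise. With $\Phi$ as in Lemma D.3, every case gives

$$
D^2\lesssim\chi^2r^2+\chi r\|A\|+\Phi_X(9\chi\mu\|A\|).
$$

The right side depends only on the first triple. Condition on $(X,Z/\|Z\|)$, which fixes $\mu$ and $\chi$, and integrate over $\|Z\|$ and $\Lambda$. We have $r\,\mathbb E\|A\|\lesssim b$, and the density of $\Lambda$ is at most $b/2$. By Lemma D.3, the conditional expectation of the right side is $\lesssim Nb\chi^2(1+d\mu^2)$. Lemma D.2 now bounds the last term of (7) by a constant times

$$
\frac{Nb}{d}\,\mathbb E\big[\chi^3(1+d\mu^2)^2\,\mathbf 1\{\mu^2>s\}\big]\lesssim\frac bd\,N^2e^{-2\mathsf k}\le\frac bd.
$$

Combining this with (5) and (7) gives $\mathsf R_{\rm blind}-\mathsf R_{\rm known}\le C(\mathsf k/d)\mathsf R_{\rm blind}+Cb/d$. Both risks are finite, and (A2) ensures that $C\mathsf k/d\le1/2$. Rearranging proves the comparison, and (4) gives the bound on $\mathsf B(f^\sharp)$. ∎

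### A.3 Proof of Lemma 3.5

Now use the training prior, under which $\Lambda$ has density $\pi(\lambda)=\frac12\sigma^3\Pi_0(\sigma)$. Put $\varrho=\max\{\sigma/\sigma',\sigma'/\sigma\}$. By (A1), both $\pi(\Lambda)/\pi(\Lambda')$ and its reciprocal are at most $\varrho^\beta$. Since $f^\star(Y)=\mathbb E[f_{\Lambda'}(Y)\mid Y,\Lambda]$, Jensen's inequality gives

$$
\mathsf B(f^\star)\le\mathbb E\,\frac{\|f_\Lambda(Y)-f_{\Lambda'}(Y)\|^2}{\pi(\Lambda)}.
$$

On $\{\varrho\le32\}$, add and subtract $g(Y)$. This event contributes at most $2(1+32^\beta)\mathsf B(g)$. Since $f_\Lambda(Y)-f_{\Lambda'}(Y)=\mathbb E[X-X'\mid Y,\Lambda,\Lambda']$, its complement contributes at most

$$
\mathsf E=\mathbb E\big[D^2\,\mathbf 1\{\varrho>32\}/\pi(\Lambda)\big].
$$

Let $\Gamma=\max\{\chi,\ \|Z\|/\sqrt d,\ \sqrt d/\|Z\|\}$ and $\bar\Gamma=\max\{\Gamma,\Gamma'\}$. Lemma D.1(iii) and $r\le\sigma$ give

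$$
D\le H\le4\bar\Gamma^2\sigma\sqrt d,\qquad \sigma'\sqrt d\le\bar\Gamma H\le4\bar\Gamma^3\sigma\sqrt d.
$$

By symmetry, $\varrho\le4\bar\Gamma^3$. In particular, $\varrho>32$ forces $\bar\Gamma>2$. Exchanging the triples on $\{\Gamma'>\Gamma\}$, we obtain

$$
\mathsf E\le\mathbb E\Big[D^2\,\mathbf 1\{\Gamma\ge\Gamma',\,\Gamma>2\}\Big(\frac1{\pi(\Lambda)}+\frac1{\pi(\Lambda')}\Big)\Big]
\lesssim\mathbb E\Big[\Gamma^{3\beta}\,\mathbf 1\{\Gamma>2\}\,\frac{r^2+\Phi_X(5\Gamma^2\sqrt{d/\Lambda})}{\pi(\Lambda)}\Big].
$$

The variable $\Lambda$ is independent of $(X,\Gamma)$. Integrating it out with Lemma D.3 and $r^2/\sigma_{\min}^2=1/d$ gives

$$
\mathsf E\lesssim Nd\;\mathbb E\big[\Gamma^{3\beta+4}\,\mathbf 1\{\Gamma>2\}\big]\lesssim N^2d\,e^{-cd}.
$$

In the last step, $\chi$ is handled by Lemma D.2 with $s=1/4$. For the other two terms in $\Gamma$, use Cauchy–Schwarz: each exceeds $2$ with probability at most $e^{-cd}$, and each has a bounded moment of order $6\beta+8$ when $d\ge C(\beta)$. Finally, (A2) gives $N^2de^{-cd}\lesssim1/d$. ∎

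### A.4 Proof of Theorem 3.2

In (3), use $\|\widehat f-f_\lambda\|^2\le2\|\widehat f-f^\star\|^2+2\|f^\star-f_\lambda\|^2$. Since $d\lambda_t=2\sigma_t^{-4}(\sigma_t^2-a_t)\,dt$, we have $dt/a_t\le\frac12\mathsf S\,d\lambda_t$. Therefore

$$
\mathrm{KL}(p_{\sigma_T}\|\widehat p_T)\le\frac{\mathsf m_2^2}{2\sigma_0^2}+\frac{\varepsilon_{\rm BD}^2}{2}+\frac{\mathsf S}{4}\,\mathsf B(f^\star).
$$

Lemma 3.5 with $g=f^\sharp$ and Theorem 3.4 give $\mathsf B(f^\star)\lesssim\mathsf k^2/d$. ∎

### A.5 Proof of Proposition 3.6

By (4), (5) and the argument of Appendix A.4, it suffices to show that $\mathbb E\,\Xi\lesssim(bm/d)\log(2+R/\sqrt b)$ in the auxiliary model. We may assume $R>0$.

Split vectors into components parallel and perpendicular to the subspace. Then $A_\perp=A'_\perp$. Put $\eta=\|Z_\parallel\|^2/\|Z_\perp\|^2$, so that $\|A_\parallel\|^2=\eta\|A_\perp\|^2$. Since $\|A_\parallel-A'_\parallel\|\le R$,

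$$
\Xi\le\frac{(\|A_\parallel\|^2-\|A'_\parallel\|^2)^2}{\|A_\perp\|^2}\le\min\big\{\|A_\perp\|^2(\eta-\eta')^2,\ 2R^2(\eta+\eta')\big\}.
$$

The event $E=\{\|A_\perp\|^2\le dR^2\}$ is the same for both triples. With $\eta_0=m/(d-m)$, exchangeability gives

$$
\mathbb E\,\Xi\le4\,\mathbb E\big[\|A_\perp\|^2(\eta-\eta_0)^2\mathbf 1_E\big]+4R^2\,\mathbb E[\eta\,\mathbf 1_{E^c}].
$$

Given $Z$, we have $E=\{\Lambda\ge x\}$ with $x=\|Z_\perp\|^2/(dR^2)$. The exponential law satisfies $\mathbb P(\Lambda<x)\le bx/2$ and $\mathbb E[\Lambda^{-1}\mathbf 1\{\Lambda\ge x\}]\le\frac b2\log(1+\frac2{bx})$. Hence

$$
\mathbb E\,\Xi\le2b\,\mathbb E\Big[\frac{(\|Z_\parallel\|^2-\eta_0\|Z_\perp\|^2)^2}{\|Z_\perp\|^2}\Big(\log\Big(1+\frac{2R^2}b\Big)+\frac d{\|Z_\perp\|^2}\Big)\Big]+\frac{2bm}d.
$$

The centered variable $\|Z_\parallel\|^2-\eta_0\|Z_\perp\|^2$ has $L^4$ norm $O(\sqrt m)$, and $d/\|Z_\perp\|^2$ has $L^4$ norm $O(1)$. Cauchy–Schwarz completes the proof. ∎

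## B Proofs for Section 3.3

Here $\lambda_t=\lambda_0e^t$, with $\lambda_0=d^{-2}$ and $\lambda_T=1$. The prior on the precision is uniform on $\mathcal J=[\lambda_0,1]$, and $dt/(4a_t)=d\lambda_t/2$. We take $d$ larger than an absolute constant. We first treat a Gaussian mixture and then pass to a finite support.

### B.1 A Gaussian mixture

Fix $\theta\in(0,1/4]$ and an integer $m$ with $\theta^{-2}\le m\le d/2$. Put $n=d-m$ and $\tau=\theta/\sqrt m\le\theta^2$. Write $y=(u,v)\in\mathbb R^m\times\mathbb R^n$, and take the data law

$$
p^{\sf G}=\tfrac12\delta_0+\tfrac12\nu,\qquad\nu=\mathcal N(0,\tau I_m)\otimes\delta_0.
$$

Then $q_\ell(y)=\frac12(\ell/2\pi)^{d/2}e^{-\ell\|y\|^2/2}(1+e^{L_\ell(u)})$, where

$$
L_\ell(u)=-\frac m2\log(1+\tau\ell)+\frac{\tau\ell^2\|u\|^2}{2(1+\tau\ell)}.
$$

With $\psi(x)=1/(1+e^{-x})$, the denoisers are

$$
f_\ell(y)=w_\ell(u)\,(u,0),\quad w_\ell=\psi(L_\ell)\frac{\tau\ell}{1+\tau\ell},\qquad f^\star(y)=\varphi(y)\,(u,0),
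$$

where $\varphi(y)\in[0,\tau]$ is the average of $w_\ell(u)$ under the posterior of the precision. Differentiation gives

$$
\partial_\ell L_\ell=-\frac{m\tau}{2(1+\tau\ell)}+\frac{\tau\ell(2+\tau\ell)\|u\|^2}{2(1+\tau\ell)^2},\qquad
\partial_\ell w_\ell=\psi'(L_\ell)\,\partial_\ell L_\ell\,\frac{\tau\ell}{1+\tau\ell}+\frac{\psi(L_\ell)\,\tau}{(1+\tau\ell)^2}.\tag{8}
$$

In particular, for $\ell\in\mathcal J$,

$$
-m\tau/2\le\partial_\ell L_\ell\le\tau\ell\|u\|^2,\qquad|\partial_\ell w_\ell|\le\theta^2\,(2+\ell\|u\|^2/m).\tag{9}
$$

At a given precision $\lambda\in\mathcal J$, define the following functions of $y$:

$$
Q=\lambda\|u\|^2,\qquad\zeta=\frac{Q-m}{\sqrt m},\qquad\xi=\frac{\lambda\|v\|^2-n}{\sqrt n},\qquad F_\lambda=\frac{\xi Q\varphi}{\sqrt m}.
$$

For $Y=(U,V)\sim q_\lambda$, the blocks $U$ and $V$ are independent, $\mathbb E\xi=0$ and $\mathbb E\xi^2=2$. Each fixed moment of $Q/m$, $\zeta$ and $\xi$ is bounded by an absolute constant. Given $Y$, draw $\Lambda$ from the posterior of the precision, and set $\Delta=\sqrt d\,(\Lambda/\lambda-1)$.

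In the next two lemmas, limits are taken along an arbitrary sequence with $m\to\infty$ and $m/d\to0$, with $\theta$ fixed.

**Lemma B.1.** *Uniformly in $\lambda\in\mathcal J$, we have $\|\Delta\|_{L^8}\lesssim1$. For fixed $\lambda\in(0,1)$, $\mathbb E[\Delta\mid Y]+\xi\to0$ in probability.*

*Proof.* Let $G_z$ be the law on $\mathcal J$ with density proportional to $\ell^{d/2}e^{-z\ell/2}$. By (9), $\partial_\ell\log(1+e^{L_\ell})$ lies in $[-m\tau/2,\tau\|u\|^2]$. Monotonicity of likelihood ratios shows that the posterior lies stochastically between $G_{z_+}$ and $G_{z_-}$, where

$$
z_+=\|Y\|^2+m\tau,\qquad z_-=\|Y\|^2-2\tau\|U\|^2.
$$

For every fixed $j$,

$$
\lambda z_\pm\ge\lambda\|V\|^2\sim\chi_n^2,\qquad\|\lambda z_\pm-d-\sqrt n\,\xi\|_{L^j}=O(\sqrt m).\tag{10}
$$

Under $G_z$, the variable $x=\sqrt\ell$ has density proportional to $x^{d+1}e^{-zx^2/2}$ on $[\sqrt{\lambda_0},1]$. Its mode $x_z$ is the projection of $\sqrt{(d+1)/z}$ onto this interval. The density is $z$-strongly log-concave, so its ratio to $e^{-z(x-x_z)^2/2}$ is non-increasing as $x$ moves away from $x_z$. Consequently,

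$$
|\sqrt\ell-x_z|\ \text{ is stochastically dominated by }\ |\mathcal N(0,1/z)|.\tag{11}
$$

Also $|x_z-\sqrt\lambda|\le|\sqrt{(d+1)/z}-\sqrt\lambda|$. It follows that

$$
\big\|\sqrt{\ell/\lambda}-1\big\|_{L^{16}(G_z)}\lesssim\frac{|d+1-\lambda z|}{\lambda z}+\frac1{\sqrt{\lambda z}}.
$$

By (10), at $z=z_\pm$ the right side has $L^{16}$ norm $O(d^{-1/2})$. Applying the stochastic ordering to positive and negative parts gives $\|\sqrt{\Lambda/\lambda}-1\|_{L^{16}}\lesssim d^{-1/2}$. This proves the first claim.

For the second claim, the untruncated version of $G_z$ is a Gamma law with mean $(d+2)/z$ and variance $2(d+2)/z^2$. At $z=z_\pm$, the mean tends to $\lambda\in(0,1)$ in probability and the variance is $O_{\mathbb P}(1/d)$. By Chebyshev's inequality and Cauchy–Schwarz, truncation to $\mathcal J$ changes the mean by $O_{\mathbb P}(1/d)$. Finally, (10) gives $\sqrt d\,\big(\frac{d+2}{\lambda z_\pm}-1\big)=-\xi+o_{\mathbb P}(1)$ for both signs. ∎

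**Lemma B.2.** *Uniformly in $\lambda\in\mathcal J$, we have $\|f^\star-f_\lambda\|^2_{L^2(q_\lambda)}\lesssim\theta^4m/d$. Moreover, there are an absolute constant $c>0$ and a constant $C_\theta$ such that, if $m\ge C_\theta$ and $d\ge C_\theta m$, then*

$$
\int_{\mathcal J}2\lambda\,\mathbb E_{q_\lambda}F_\lambda\,d\lambda\le-c\,\theta^2\sqrt{m/d}.
$$

*Proof.* Write $w_\Lambda(U)-w_\lambda(U)=\Omega\lambda\Delta/\sqrt d$, where $\Omega$ is the average of $\partial_\ell w_\ell(U)$ between $\lambda$ and $\Lambda$. By (9), $|\Omega|\le\theta^2(2+(1+|\Delta|)Q/m)$, so $\|\Omega\|_{L^6}\lesssim\theta^2$. The inequalities of Jensen and Hölder give

$$
\|f^\star-f_\lambda\|^2_{L^2(q_\lambda)}\le\frac\lambda d\,\mathbb E[Q\,\Omega^2\Delta^2]\lesssim\frac{\theta^4m}d.
$$

Since $\xi$ is centered and independent of $U$, we have $\mathbb E[\xi Qw_\lambda(U)]=0$. Thus

$$
\sqrt{d/m}\;\mathbb E_{q_\lambda}F_\lambda=\lambda\,\mathbb E\big[\xi\,(Q/m)\,\Omega\,\Delta\big].\tag{12}
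$$

The variable inside the last expectation has $L^2$ norm $O(\theta^2)$, uniformly in $\lambda$.

Now fix $\lambda\in(0,1)$. Uniformly for $\ell$ between $\lambda$ and $\Lambda$, (8) gives $\partial_\ell L_\ell=\frac12m\tau(1+o_{\mathbb P}(1))$. In particular, $L_\ell-L_\lambda=O_{\mathbb P}(\sqrt{m/d})$. Using (8) again and expanding $L_\lambda$ in $\tau$, we find

$$
\Omega=\tfrac12\theta^2\lambda\,\psi'(L_\lambda(U))+o_{\mathbb P}(1),\qquad L_\lambda(U)=\tfrac12\theta\lambda\zeta-\tfrac14\theta^2\lambda^2+o_{\mathbb P}(1).
$$

By uniform integrability, we may substitute this expression for $\Omega$ in (12) and replace $Q/m$ by $1$. We then condition on $Y$ and use Lemma B.1 to replace $\Delta$ by $-\xi$. The right side of (12) becomes

$$
-\theta^2\lambda^2\,\mathbb E\,\psi'(L_\lambda(U))+o(1).
$$

Since $\mathbb E\zeta^2\lesssim1$, the lower limit of $\mathbb E\,\psi'(L_\lambda(U))$ is at least an absolute constant $c_0>0$. The reverse Fatou lemma now gives

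$$
\limsup\ \sqrt{d/m}\int_{\mathcal J}2\lambda\,\mathbb E_{q_\lambda}F_\lambda\,d\lambda\le-c_0\theta^2/2.
$$

This holds along every sequence with $m\to\infty$ and $m/d\to0$. Hence $C_\theta$ exists, with $c=c_0/4$. ∎

### B.2 The output of the sampler

Let $Y_t=(U_t,V_t)$ solve (1) with the denoiser $f^\star$ of $p^{\sf G}$, and let $\widehat p^{\sf G}_t$ be its law. We write $q^{\sf G}_\lambda$ for the noisy laws of $p^{\sf G}$.

**Proposition B.3.** *There are absolute constants $\theta,c,C_1>0$ such that $\mathsf{Hel}(q^{\sf G}_1,\widehat p^{\sf G}_T)\ge c\sqrt{m/d}$ whenever $m\ge C_1$ and $d\ge C_1m$.*

*Proof.* Let $Q_t,\zeta_t,\xi_t$ be the functions above, evaluated at $(\lambda_t,Y_t)$. The block $V_t$ solves a linear equation and has law $\mathcal N(0,\lambda_t^{-1}I_n)$. By Itô's formula, for a scalar Brownian motion $\widetilde B$,

$$
dQ_t=\big(m-(1-2\varphi(Y_t))Q_t\big)dt+2\sqrt{Q_t}\,d\widetilde B_t,
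$$

$$
d\zeta_t=\Big(-\zeta_t+\frac{2\varphi(Y_t)Q_t}{\sqrt m}\Big)dt+2\sqrt{Q_t/m}\,d\widetilde B_t,\qquad d\xi_t=-\xi_t\,dt+d\mathcal M_t.
$$

The martingale $\mathcal M$ is driven by the last $n$ coordinates of $B$, so it is orthogonal to $\widetilde B$.

*Moments.* Since $1-2\varphi\ge1/2$, for each integer $j\ge1$,

$$
\partial_t\mathbb EQ_t^j\le j(m+2j-2)\,\mathbb EQ_t^{j-1}-\tfrac j2\,\mathbb EQ_t^j.
$$

As $Q_0\sim\chi^2_m$, induction gives $\mathbb EQ_t^j\le(2m+4j)^j$. Markov's inequality with $j=m$ yields

$$
\mathbb P(Q_t>12m)\le2^{-m}.\tag{13}
$$

Next, $0\le\varphi Q/\sqrt m\le\theta Q/m$. Variation of constants and the Burkholder–Davis–Gundy inequality give $\|\zeta_t\|_{L^4}\lesssim1$, uniformly in $t$. Therefore, under both $\widehat p_t^{\sf G}$ and $q^{\sf G}_{\lambda_t}$,

$$
\|F_{\lambda_t}\|_{L^2}\lesssim\theta,\qquad\|\zeta\xi\|_{L^2}\lesssim1.\tag{14}
$$

*Correlation.* The product rule gives $\partial_t(\lambda_t^2\,\mathbb E[\zeta_t\xi_t])=2\lambda_t^2\,\mathbb EF_{\lambda_t}(Y_t)$. The two blocks are independent at time $0$, so

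$$
\mathbb E[\zeta_T\xi_T]=\int_{t=0}^T2\lambda_t\,\mathbb EF_{\lambda_t}(Y_t)\,d\lambda_t.\tag{15}
$$

By (3) and Lemma B.2, for every $t\le T$,

$$
\mathsf{Hel}^2(q^{\sf G}_{\lambda_t},\widehat p^{\sf G}_t)\lesssim\frac{m\tau}{d^2}+\frac{\theta^4m}d\lesssim\frac{\theta^4m}d,
$$

where the last step uses $d\ge m\ge\theta^{-2}$. For any densities $p,q$ and any function $F$, Cauchy–Schwarz gives

$$
|\mathbb E_pF-\mathbb E_qF|\le\mathsf{Hel}(p,q)\,\big(\|F\|_{L^2(p)}+\|F\|_{L^2(q)}\big).\tag{16}
$$

By (14), replacing the law of $Y_t$ by $q^{\sf G}_{\lambda_t}$ in (15) therefore costs $O(\theta^3\sqrt{m/d})$. Lemma B.2 gives

$$
\mathbb E[\zeta_T\xi_T]\le(-c\theta^2+C\theta^3)\sqrt{m/d},
$$

with $c,C$ absolute. Fix $\theta=\min\{1/4,c/(2C)\}$. Under $q^{\sf G}_1$, the product $\zeta\xi$ has mean zero. Applying (16) and (14) with $F=\zeta\xi$ proves the claim. ∎

### B.3 Proof of Theorem 3.7

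Fix $\theta$ and $m$ as in Proposition B.3, and assume also that $m\ge\log^2d$. Draw $x_1,\dots,x_M$ independently from $\nu$, where $M=\lceil e^{C_2\sqrt m}\rceil$ and $C_2$ is a large absolute constant. Set

$$
p^{\sf F}=\frac12\delta_0+\frac1{2M}\sum_{i=1}^M\delta_{x_i}.
$$

Let $f^{\sf G}$ and $f^{\sf F}$ be the optimal blind denoisers of the two data laws. Write $\mathbf E$ for expectation over the points $x_i$. We show that passing from $p^{\sf G}$ to $p^{\sf F}$ barely changes either the sampler or its target.

*Likelihood weights.* Let $\kappa(z)=\int_{\mathcal J}\ell^{d/2}e^{-z\ell/2}d\ell$. For fixed $y$, put $W(x)=\kappa(\|y-x\|^2)$. Jensen's inequality gives

$$
\|W\|_{L^1(\nu)}\ge\kappa(\|y\|^2+m\tau).
$$

For $\ell\le1$ we have $\|e^{\ell\langle y,\cdot\rangle}\|_{L^4(\nu)}\le e^{2\tau\ell\|u\|^2}$. Minkowski's inequality therefore gives

$$
\|W\|_{L^4(\nu)}\le\kappa(\|y\|^2-4\tau\|u\|^2).
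$$

Both arguments of $\kappa$ are at least $\|v\|^2$. By (11), $-(\log\kappa)'(z)=\frac12\mathbb E_{G_z}\ell\lesssim\lambda_0+d/z$. For $\lambda\in\mathcal J$, define

$$
\mathcal G_\lambda=\{y:\ \lambda\|u\|^2\le12m,\ \lambda\|v\|^2\ge n/2\}.
$$

On this set,

$$
\log\frac{\|W\|_{L^4(\nu)}}{\|W\|_{L^1(\nu)}}\lesssim\lambda\tau(m+\|u\|^2)\lesssim\sqrt m.\tag{17}
$$

By (13) and chi-squared tail bounds, $\mathcal G_{\lambda_t}^c$ has probability $O(e^{-cm})$ under both $\widehat p_t^{\sf G}$ and $q^{\sf G}_{\lambda_t}$.

*The samplers.* Let $\nu_M$ be the empirical measure of the $x_i$. Bayes' formula gives $f^{\sf G}(y)=\nu(xW)/(W(0)+\nu(W))$, and the same formula with $\nu_M$ gives $f^{\sf F}(y)$. Hence

$$
f^{\sf F}(y)-f^{\sf G}(y)=\frac{(\nu_M-\nu)(xW)-f^{\sf F}(y)\,(\nu_M-\nu)(W)}{W(0)+\nu(W)}.
$$

We have $\|f^{\sf F}\|\le\max_i\|x_i\|$, and $\mathbf E\max_i\|x_i\|^4\lesssim\tau^2(m+\log M)^2\lesssim m$ for large $d$. The second and fourth moments of independent sums satisfy

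$$
\mathbf E\|(\nu_M-\nu)(xW)\|^2\lesssim\frac{\sqrt m\,\|W\|_{L^4(\nu)}^2}M,\qquad
\mathbf E|(\nu_M-\nu)(W)|^4\lesssim\frac{\|W\|_{L^4(\nu)}^4}{M^2}.
$$

Together with (17), these show that for $y\in\mathcal G_\lambda$,

$$
\mathbf E\|f^{\sf F}(y)-f^{\sf G}(y)\|^2\lesssim e^{C\sqrt m}/M\le d^{-2},
$$

provided that $C_2\ge C+2$. For every $y$, the same expectation is $\lesssim\sqrt m+\tau^2\|u\|^2\le d^2(1+Q/m)$. Girsanov's bound, with the expectation taken along the sampler for $p^{\sf G}$, now gives

$$
\mathbf E\,\mathrm{KL}(\widehat p^{\sf G}_T\|\widehat p^{\sf F}_T)\lesssim d^{-2}+d^2e^{-cm}\lesssim d^{-2}.
$$

*The targets.* For $y\in\mathcal G_1$, the estimate (17) also holds for $W(x)=e^{-\|y-x\|^2/2}$, by the same argument with $\kappa(z)=e^{-z/2}$. Thus $\mathbf E|q_1^{\sf F}(y)-q_1^{\sf G}(y)|\le q_1^{\sf G}(y)\,e^{C\sqrt m}/\sqrt M$ on $\mathcal G_1$. Elsewhere this expectation is at most $2q_1^{\sf G}(y)$. For $C_2$ large enough,

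$$
\mathbf E\,\mathsf{Hel}^2(q_1^{\sf F},q_1^{\sf G})\le\mathbf E\|q_1^{\sf F}-q_1^{\sf G}\|_{L^1}\lesssim d^{-2}.
$$

*Choice of parameters.* The expected second moment of $p^{\sf F}$ is $m\tau/2\le\sqrt d$. By Markov's inequality, some realization of the points has second moment $O(\sqrt d)$ and makes both $\mathsf{Hel}(\widehat p^{\sf G}_T,\widehat p^{\sf F}_T)$ and $\mathsf{Hel}(q^{\sf G}_1,q^{\sf F}_1)$ of order at most $1/d$. For this realization, Proposition B.3 and the triangle inequality give

$$
\mathsf{Hel}(q_1^{\sf F},\widehat p_T^{\sf F})\ge c\sqrt{m/d}-C/d\gtrsim\sqrt{m/d}.
$$

There is an absolute constant $C_3$ with $1+\log(M+1)\le C_3\sqrt m$. Take $m=\lfloor\min\{k^2/C_3^2,\ d/C_1\}\rfloor$. If the constant in the theorem is large enough, then $m\ge\max\{C_1,\log^2d\}$. The law $p_X=p^{\sf F}$ has all the required properties. ∎

## C Proof of Corollary 3.8

Condition on $\omega$, and for $t\ge\omega$ let $t_-$ be the last grid point not exceeding $t$. The algorithm exactly solves (1) with $\widehat f(Y_t)$ replaced by $0$ for $t<\omega$, and by $\widehat f(Y_{t_-})$ afterwards. We apply Girsanov's bound against the ideal process. Since $\|f_\lambda\|_{L^2(q_\lambda)}\le\mathsf m_2$ and $h\le1$, the first step contributes $O(\mathsf m_2^2/\sigma_0^2)$.

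For $a_t=\frac12\sigma_t^2$, the ideal process is the usual time reversal of Gaussian noising. It has the law of $(X+B'_{\sigma_t^2})_t$, where $B'$ is a Brownian motion independent of $X$. Hence $f_{\lambda_t}(X_t)=\mathbb E[X\mid X_s,\,s\le t]$ is a martingale, and orthogonality gives

$$
\mathbb E\|\widehat f(X_{t_-})-f_{\lambda_t}(X_t)\|^2=\mathcal E(t_-)+\mathsf{mmse}(\lambda_{t_-})-\mathsf{mmse}(\lambda_t),
\qquad\mathcal E(t)=\|\widehat f-f_{\lambda_t}\|^2_{L^2(p_{\sigma_t})}.
$$

We have $\lambda_{t_-}\ge e^{-h}\lambda_t$. By the I-MMSE relation and (6), the $\mathsf{mmse}$ terms contribute at most

$$
\frac12\int_0^{\lambda_T}\big(\mathsf{mmse}(e^{-h}\lambda)-\mathsf{mmse}(\lambda)\big)d\lambda=e^h\,\mathsf I(e^{-h}\lambda_T)-\mathsf I(\lambda_T)\le(e^h-1)\,\mathsf k.
$$

For the remaining term, average over $\omega$:

$$
\mathbb E_\omega\int_{\omega\wedge T}^T\frac{\mathcal E(t_-)}{a_t}\,dt
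\le e^h\,\mathbb E_\omega\sum_{j:\,\omega+jh<T}h\,\frac{\mathcal E(\omega+jh)}{a_{\omega+jh}}
=e^h\int_0^T\frac{\mathcal E(t)}{a_t}\,dt\lesssim\varepsilon_{\rm BD}^2+\frac{\mathsf k^2}d.
$$

The last inequality was proved in Appendix A.4. Convexity of the KL divergence in its second argument gives the first claim.

For the second claim, use $\mathsf D_{\rm BL}(p_X,p_{\sigma_T})\le\sigma_T\sqrt d=\varepsilon$ and Pinsker's inequality. The number of steps is at most $2+T/h$, where $T=2\log(\sigma_0/\sigma_T)$. ∎

## D Technical results

We use the notation of Appendix A. The lemmas below hold for every noise prior.

**Lemma D.1.** *Almost surely,*

$$
\text{(i)}\ \ \big|\|A\|-\|A'\|\big|\le\bar\mu D+2r,\qquad
\text{(ii)}\ \ D^2\le H(\bar\mu D+2r),\qquad
\text{(iii)}\ \ H\le2\bar\chi\big(\min\{\|A\|,\|A'\|\}+r\big).
$$

*Proof.* Choose $i$ with $\|X'-\bar x_i\|\le r$. Then

$$
|\langle A,X'-X\rangle|\le\mu\|A\|\,\|\bar x_i-X\|+r\|A\|\le\|A\|(\bar\mu D+2r).
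$$

The same bound holds with $A'$ in place of $A$. Since $A'-A=X'-X$,

$$
\|A'\|^2-\|A\|^2=\langle A'+A,X'-X\rangle,\qquad D^2=\langle A'-A,X'-X\rangle.
$$

Both are at most $H(\bar\mu D+2r)$ in absolute value, which gives (i) and (ii). By (i) and $D\le H$, we have $H\le2\min\{\|A\|,\|A'\|\}+\bar\mu H+2r$. This rearranges to (iii). ∎

**Lemma D.2.** *If $j\ge0$, $d\ge4j+6$ and $s\in(0,1)$, then*

$$
\mathbb E\big[\chi^j(1+d\mu^2)^2\,\mathbf 1\{\mu^2>s\}\big]\lesssim2^jNe^{-ds/8}.
$$

*Proof.* Given $X$, the variable $\mu^2$ is a maximum of $N$ variables with law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. This law is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$, whose density is at most $d(1-x)^{(d-3)/2}$. Also $\chi\le2/(1-\mu^2)$. The integrand is non-decreasing in $\mu^2$, so the expectation is at most

$$
2^jNd\int_s^1(1+d\cdot x)^2(1-x)^{(d-3)/2-j}\,\mathrm dx\le2^jN\int_{ds}^\infty(1+z)^2e^{-z/4}\,\mathrm dz\lesssim2^jNe^{-ds/8}.\qquad∎
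$$

**Lemma D.3.** *For $w\ge0$, let $\Phi_x(w)=\sum_{i\le N}\|x-\bar x_i\|^2\,\mathbf 1\{\|x-\bar x_i\|\le w\}$. If $D+r\le w$, then $D^2\le2r^2+2\Phi_X(w)$. Moreover,*

$$
\int_0^\infty\Phi_x(w/\sqrt\lambda)\,d\lambda\le Nw^2.
$$

*Proof.* Choose $i$ with $\|X'-\bar x_i\|\le r$. Then $\|X-\bar x_i\|\le D+r\le w$ and $D\le\|X-\bar x_i\|+r$, which proves the first claim. For the second, each nonzero summand equals $\|x-\bar x_i\|^2$ on an interval of $\lambda$ of length $w^2/\|x-\bar x_i\|^2$, and vanishes elsewhere. ∎
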